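\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oX}{\overline{X}}
\newcommand{\uX}{\underline{X}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\bd}{\bar{\delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eq}{\mathbf{e}_q}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{The McKean stochastic game for a general L\'evy process: creeping decides between a point and an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For spectrally negative L\'evy processes with jumps and a Gaussian component, Baurdoux and van Schaik found a critical penalty at which the minimiser's stopping region in the McKean stochastic game changes from a point to an interval. We classify this transition for every L\'evy process other than a subordinator and every positive discount rate, with no moment condition. When the region is non-empty it is a compact interval containing the log-strike, and each end has its own critical penalty. The right end stays at the log-strike over a non-degenerate range of penalties if and only if the process creeps downwards, and the left end does so if and only if it creeps upwards. Hence there is a single-point phase if and only if there is a Gaussian component. We also determine which ends move at all, and their limits as the penalty vanishes. When there is a Gaussian component and the discounted price is a supermartingale, we express the extent of the single-point phase, and the value function in that phase, through the Wiener--Hopf factors.
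\end{abstract}

\noindent{\footnotesize Keywords: Stochastic games, optimal stopping, L\'evy processes, creeping, Wiener--Hopf factorisation}

\noindent{\footnotesize Mathematics Subject Classification (2020): 60G40, 60G51, 91A15}

\section{Introduction}

The McKean stochastic game is a perpetual American put which the writer may cancel against a fixed penalty. Baurdoux and Kyprianou \cite{BK} and Baurdoux and van Schaik \cite{BvS} (below BK and BvS) studied it for L\'evy processes without positive jumps. We take up the question of BvS, whether the writer cancels at a single point or on an interval, for processes that may jump in both directions.

Let $X$ be a real-valued L\'evy process with its usual augmented filtration. We write $\PP_x$ for its law when $X_0=x$, and $\PP=\PP_0$. The exponent $\psi(\theta)=\log\E[e^{\theta X_1}]$ is
\[
\psi(\theta)=\gamma\theta+\frac12\sigma_X^2\theta^2+\int_\R\bigl(e^{\theta y}-1-\theta y\ind{|y|<1}\bigr)\Pi(dy),
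\]
which is finite for imaginary $\theta$ and may be infinite for real $\theta$. Fix a strike $K>0$ and put
\[
k=\log K,\qquad G(x)=(K-e^x)^+ .
\]
Given a penalty $\delta>0$ and a discount rate $q$, a maximiser picks a stopping time $\tau$, a minimiser picks a stopping time $\sigma$, and the expected payment is
\[
M_x(\tau,\sigma)=\E_x\bigl[e^{-q\tau}G(X_\tau)\ind{\tau\le\sigma}+e^{-q\sigma}(G(X_\sigma)+\delta)\ind{\sigma<\tau}\bigr].
\]
Discounted quantities are taken to be zero at time $\infty$. Our only standing assumption is
\begin{equation}\label{ass}
q>0\quad\text{and}\quad X\text{ is not a subordinator}.
\end{equation}
(If $X$ has non-decreasing paths, the maximiser stops at once.) We denote the value of the game by $V_\delta$, and the stopping regions of the maximiser and the minimiser by
\[
S_\delta=\{V_\delta=G\},\qquad C_\delta=\{V_\delta=G+\delta\}.
\]
Finally $U(x)=\sup_\tau\E_x[e^{-q\tau}G(X_\tau)]$ is the value of the American put, and $\bd=U(k)$.

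Contracts of this kind were introduced by Kifer \cite{Kifer}. In the Black--Scholes model without dividends, Kyprianou \cite{Kyp04} showed that $C_\delta=\{k\}$ for all $\delta\le\bd$. For the corresponding call with dividends the region can be an interval, see Emmerling \cite{Emm} and Yam et al.\ \cite{YYZ}. For spectrally negative $X$ with $0\le\psi(1)\le q$ and $\delta<\bd$, BK proved that $C_\delta=[k,y^*]$, with $y^*>k$ if $\sigma_X=0$. The main theorem of BvS covers the case $\sigma_X>0$, $\Pi\ne0$: there is $\delta_0\in(0,\bd)$ such that $y^*>k$ exactly when $\delta<\delta_0$. Both papers rest on scale functions. For processes with two-sided jumps, Aspirot, Mordecki and Sosa \cite{AMS} gave a verification theorem based on the Wiener--Hopf factorisation. It concerns games whose stopping regions are two opposite half-lines, which is not the case here. We are not aware of an earlier description of $C_\delta$ for general L\'evy processes.

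Our main result, Theorem \ref{main}, gives such a description under (\ref{ass}) alone. For $\delta\le\bd$ the region is an interval $[y_-(\delta),y_+(\delta)]$ containing $k$, and it can extend to either side. There are two thresholds $\delta_-,\delta_+\in[0,\bd]$ such that $y_\pm(\delta)\neq k$ exactly when $\delta<\delta_\pm$, and
\[
\delta_-<\bd\iff X\text{ creeps upwards},\qquad \delta_+<\bd\iff X\text{ creeps downwards}.
\]
We also decide when each threshold is positive. All four conditions can be read off the triplet $(\gamma,\sigma_X,\Pi)$. It follows that $C_\delta$ is a single point for some $\delta<\bd$ if and only if $\sigma_X>0$ (Corollary \ref{cor}). Theorem \ref{right} extends the equation of BvS for the right endpoint. When $\sigma_X>0$ and $\psi(1)\le q$, Theorem \ref{explicit} determines the single-point phase, and the value function in it, from the Wiener--Hopf factors. We do not obtain a closed formula for $V_\delta$ in the interval phase.

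Subsection \ref{sub_WH} collects the fluctuation theory we need and Subsection \ref{sub_rev} the known results on the game. The new results are proved in Section \ref{sec_main}. Section \ref{sec_jd} works them out for a jump-diffusion with exponential jumps in both directions.

\subsection{Wiener--Hopf factors and creeping}\label{sub_WH}

The facts in this subsection can be found in \cite[Chapters III and VI]{Bertoin} and \cite[Chapters 5--7]{Kyp14}. Write
\[
\tau_y^+=\inf\{t\ge0:X_t>y\},\quad \tau_y^-=\inf\{t\ge0:X_t<y\},\quad T_k=\inf\{t\ge0:X_t=k\}.
\]
Let $\eq$ be an independent exponential time with rate $q$, and let $\oX$ and $\uX$ be the supremum and infimum of $X$ over $[0,\eq]$ under $\PP$. The law of $X_{\eq}$ is the convolution of the laws of $\oX$ and $\uX$. For $\theta\ge0$ we have $\E[e^{-\theta\oX}]=1/\phi_\up(\theta)$ and $\E[e^{\theta\uX}]=1/\phi_\dn(\theta)$, where
\[
\phi_\bullet(\theta)=1+d_\bullet\theta+\int_{(0,\infty)}(1-e^{-\theta z})\Lambda_\bullet(dz),\qquad \bullet\in\{\up,\dn\},
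\]
with $d_\bullet\ge0$ and $\int(1\wedge z)\Lambda_\bullet(dz)<\infty$. In particular $\phi_\bullet(\theta)/\theta\to d_\bullet$ as $\theta\to\infty$. Dividing $q-\psi(i\theta)=q\phi_\up(-i\theta)\phi_\dn(i\theta)$ by $\theta^2$ and letting $\theta\to\infty$ gives
\begin{equation}\label{dd}
q\,d_\up d_\dn=\sigma_X^2/2 .
\end{equation}
By right continuity of the paths, $\PP(\oX\le\eta)>0$ and $\PP(-\uX\le\eta)>0$ for all $\eta>0$.

The process \emph{creeps upwards} if $\PP(\tau_y^+<\infty,\,X_{\tau_y^+}=y)>0$ for some $y>0$. This holds if and only if $d_\up>0$. In that case $\oX$ has a density $m$ which is bounded, continuous and strictly positive on $[0,\infty)$, with $m(0)=1/d_\up$. Hence
\begin{equation}\label{small}
\PP(\oX\le\eta)=\eta/d_\up+o(\eta)\qquad(\eta\dn0),
\end{equation}
and $\tau_y^+$ is a.s.\ equal to the entry time of $[y,\infty)$. We set $m=0$ on $(-\infty,0)$. Creeping downwards is defined through $-X$, and the same statements hold with $d_\dn$ and $-\uX$.

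A process with $\sigma_X>0$ creeps in both directions. A process of bounded variation creeps upwards if and only if its drift $\gamma-\int_{|y|<1}y\,\Pi(dy)$ is strictly positive. In the remaining case, Vigon \cite{Vigon} proved that $X$ creeps upwards if and only if
\begin{equation}\label{vigon}
\int_0^1\frac{x\,\Pi(x,\infty)}{\int_0^x\int_y^1\Pi(-\infty,-u)\,du\,dy}\,dx<\infty .
\end{equation}

We shall often use the following consequence of the strong Markov property (cf.\ \cite{AK,Surya}). If $Q$ is Borel and bounded on each half-line $(-\infty,a]$, and $f(x)=\E[Q(x+\uX)]$, then
\begin{equation}\label{passage}
\E_x\bigl[e^{-q\tau_y^-}f(X_{\tau_y^-})\bigr]=\E\bigl[Q(x+\uX);\,x+\uX<y\bigr],\qquad x,y\in\R .
\end{equation}
The mirror image of (\ref{passage}) holds for $\oX$ and $\tau_y^+$.

Finally, let $f$ be bounded and continuous on $\R$ and $C^2$ near $x$. Then
\[
Lf=\gamma f'+\frac12\sigma_X^2f''+\int_\R\bigl(f(\cdot+y)-f-yf'\ind{|y|<1}\bigr)\Pi(dy)
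\]
is defined and continuous near $x$. Dynkin's formula
\begin{equation}\label{dynkin}
\E_x[e^{-q\rho}f(X_\rho)]=f(x)+\E_x\int_0^\rho e^{-qt}(L-q)f(X_t)\,dt
\end{equation}
holds for all stopping times $\rho$ not exceeding the exit time from a small enough open interval around $x$.

\subsection{Reviewing the known results}\label{sub_rev}

The one-player problem was solved by Mordecki \cite{Mordecki}, see also \cite{AK}.

\begin{theorem}\label{put}
Let $\beta=\E[e^{\uX}]$ and $k^*=\log(K\beta)$. Then $U(x)=\E[(K-e^{x+\uX}/\beta)^+]$ and $\{U=G\}=(-\infty,k^*]$.
\end{theorem}

The next statement is the theorem of Ekstr\"om and Peskir \cite{EP} on right-continuous, quasi-left-continuous strong Markov processes. It is applied to $(t,X_t)$ and our payoffs, which are continuous, bounded, ordered, and vanish as $t\to\infty$.

\begin{theorem}\label{saddle}
Let $\tau^*_\delta=\inf\{t\ge0:X_t\in S_\delta\}$ and $\sigma^*_\delta=\inf\{t\ge0:X_t\in C_\delta\}$. The game has a value, and $M_x(\tau,\sigma^*_\delta)\le V_\delta(x)\le M_x(\tau^*_\delta,\sigma)$ for all $x$, $\tau$ and $\sigma$.
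\end{theorem}

We record some standard consequences. Realising all starting points under $\PP$, we have
\begin{equation}\label{payoff}
M_x(\tau,\sigma)=\E\bigl[e^{-q(\tau\wedge\sigma)}\bigl(G(x+X_{\tau\wedge\sigma})+\delta\ind{\sigma<\tau}\bigr)\bigr].
\end{equation}
So $V_\delta$, like $G$, is non-increasing and $K$-Lipschitz. With the convention $V_0=G$,
\begin{equation}\label{mono}
G\le V_\delta\le U\le K,\qquad 0\le V_{\delta'}-V_\delta\le\delta'-\delta\quad\text{for }0\le\delta<\delta'.
\end{equation}
Hence $S_\delta$ and $C_\delta$ are closed and disjoint, they shrink as $\delta$ increases, and
\begin{equation}\label{leftcont}
S_\delta=\bigcap_{0<\delta'<\delta}S_{\delta'},\qquad C_\delta=\bigcap_{0<\delta'<\delta}C_{\delta'}.
\end{equation}

Against $\sigma^*_\delta$, the maximiser may wait until $\rho=t\wedge\sigma^*_\delta$ and play optimally from then on. This earns $\E_x[e^{-q\rho}V_\delta(X_\rho)]$, which is therefore at most $V_\delta(x)$. By the Markov property, $e^{-qt}V_\delta(X_t)$ stopped at $\sigma^*_\delta$ is a bounded right-continuous supermartingale. In the same way it is a submartingale when stopped at $\tau^*_\delta$. Thus for stopping times $\rho$,
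\begin{align}
\E_x[e^{-q\rho}V_\delta(X_\rho)]&\le V_\delta(x)\quad\text{if }\rho\le\sigma^*_\delta,\label{super}\\
\E_x[e^{-q\rho}V_\delta(X_\rho)]&\ge V_\delta(x)\quad\text{if }\rho\le\tau^*_\delta.\label{sub}
\end{align}

The result we are going to extend reads as follows.

\begin{theorem}[BK, BvS]\label{old}
Suppose that $X$ has no positive jumps, that $-X$ is not a subordinator, and that $0\le\psi(1)\le q$. For $\delta<\bd$ the minimiser's stopping region is $[k,y^*]$ for some $y^*\ge k$. If $\sigma_X=0$ then $y^*>k$. If $\sigma_X>0$ and $\Pi\ne0$, there is $\delta_0\in(0,\bd)$ such that $y^*>k$ if and only if $\delta<\delta_0$.
\end{theorem}

\begin{remark}
Here is an informal reason why creeping matters. Lower the penalty from $\bd$ by $\eps$. The value at $k$ drops by $\eps$. If the minimiser does not cancel to the left of $k$, then from $k-\eta$ the saving is only collected after $X$ has risen by $\eta$, and discounting removes a part of size $\eps\,\PP(\oX<\eta)$. Because the upper payoff has a kink at $k$, waiting had an advantage of order $\eta$ to begin with. It can remain optimal only if $\PP(\oX<\eta)=O(\eta)$, which is upward creeping. For the converse one must also show that overshoots of $k$ cost little.
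\end{remark}

\section{Single point or interval for a general L\'evy process}\label{sec_main}

Condition (\ref{ass}) is in force from now on. We measure the distance to the upper payoff, and its slope on the two sides of $k$, by
\[
\Gamma_\delta=G+\delta-V_\delta\ge0,\qquad \alpha_\pm(\delta)=\limsup_{\eta\dn0}\frac{\Gamma_\delta(k\pm\eta)}{\eta}.
\]
Three lemmas prepare for the main theorem. The first gives the shape of $C_\delta$.

\begin{lemma}\label{shape}
\begin{itemize}
\item[(i)] $V_\delta>0$. If $x<x'$ and $V_\delta(x')>\delta$, then $V_\delta(x)>V_\delta(x')$.
\item[(ii)] The function $H_\delta(x)=e^{-x}(K+\delta-V_\delta(x))$ is non-increasing.
\item[(iii)] We have $0<\bd<K$, $V_\delta=U$ for $\delta\ge\bd$, and $C_\delta=\emptyset$ for $\delta>\bd$. Moreover $C_{\bd}=\{k\}$ and $\alpha_\pm(\bd)>0$.
\item[(iv)] For $\delta\le\bd$, the set $C_\delta$ is a compact interval $[y_-(\delta),y_+(\delta)]$ containing $k$, and $S_\delta\subset(-\infty,\log(K-\delta)]$.
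\end{itemize}
\end{lemma}

\begin{proof}
Ad (i). The time $\tau=\tau^-_{\log(K/2)}$ is finite with positive probability by (\ref{ass}), and it guarantees the maximiser $\min(K/2,\delta)\,\E_x[e^{-q\tau}]>0$.

Suppose $x<x'$ and $V_\delta(x)=V_\delta(x')$. In (\ref{payoff}) take $\tau$ optimal from $x'$ and $\sigma$ optimal from $x$. Then
\[
V_\delta(x)\ge M_x(\tau,\sigma)\ge M_{x'}(\tau,\sigma)\ge V_\delta(x'),
\]
so equality holds throughout. Hence $G(x+X_{\tau\wedge\sigma})=G(x'+X_{\tau\wedge\sigma})$ a.s.\ on $\{\tau\wedge\sigma<\infty\}$. Both sides must then vanish, and $V_\delta(x')\le\delta$.

Ad (ii). Let $\lambda\in(0,1)$. Convexity of $s\mapsto(K-s)^+$ gives $G(y+\log\lambda)\le\lambda G(y)+(1-\lambda)K$. Also $\delta\ind{\sigma<\tau}\le\lambda\delta\ind{\sigma<\tau}+(1-\lambda)\delta$. By (\ref{payoff}),
\[
V_\delta(x+\log\lambda)\le\lambda V_\delta(x)+(1-\lambda)(K+\delta),
\]
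which says that $H_\delta(x+\log\lambda)\ge H_\delta(x)$.

Ad (iii). Since $\E_x[e^{-q\tau}G(X_\tau)]=\E_x[G(X_\tau);\tau<\eq]$, we have $0<U(x)\le\E[G(x+\uX)]$. So $0<\bd<K$ and $U(+\infty)=0$. The function $u(s)=U(\log s)$ is convex, being a supremum of convex functions, and $u(0+)=K$. The convex function $u(s)-K+s$ vanishes at $0+$ and equals $\bd$ at $K$. Hence
\[
U(x)-G(x)\le\bd\,e^{x-k}\qquad\text{for }x\le k .
\]
As $u$ is convex and positive and tends to $0$, its right derivative is strictly negative everywhere. Altogether $G+\bd-U$ is strictly positive off $k$, and is at least a positive multiple of $|x-k|$ near $k$.

For $\delta>\bd$ we get $V_\delta\le U<G+\delta$. Thus $C_\delta=\emptyset$ and $\sigma^*_\delta=\infty$, and $V_\delta=U$ by Theorem \ref{saddle}. By (\ref{mono}) also $V_{\bd}=U$, and the remaining claims follow.

Ad (iv). If $C_\delta$ were empty we would have $V_\delta=U$ and so $\bd=V_\delta(k)<\delta$. Take therefore $x\in C_\delta$. If $x\ge k$, then $[k,x]\subset C_\delta$ because $V_\delta$ is non-increasing. On $(-\infty,k]$ we have $H_\delta\ge1$, with equality exactly on $C_\delta$. So if $x<k$, then $[x,k]\subset C_\delta$ by (ii). The set $C_\delta\subset\{U-G\ge\delta\}$ is bounded since $U-G$ vanishes at $\pm\infty$. Finally $V_\delta\ge\delta>G$ on $(\log(K-\delta),k]$, and $V_\delta>0=G$ on $[k,\infty)$.
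\end{proof}

The second lemma will give continuity of the endpoints and their limits as $\delta\dn0$.

\begin{lemma}\label{gen}
\begin{itemize}
\item[(i)] If $0<\delta\le\bd$, then $(L-q)V_\delta>0$ on $(y_-(\delta),k)\cup(k,y_+(\delta))$.
\item[(ii)] Let $\delta\ge0$, and suppose that $V_\delta$ is $C^2$ near $x$ with $(L-q)V_\delta(x)>0$. Then each open interval $J\ni x$ meets $C_{\delta'}$ for all $\delta'>\delta$ close enough to $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Ad (i). On the two intervals $V_\delta=G+\delta$ is smooth, and they do not meet $S_\delta$. Hence $(L-q)V_\delta\ge0$ there by (\ref{dynkin}) and (\ref{sub}).

On $(y_-(\delta),k)$ we have $H_\delta=1$, and substituting $V_\delta(x)=K+\delta-e^xH_\delta(x)$ gives
\begin{multline}\label{genleft}
e^{-x}(L-q)V_\delta(x)=q-q(K+\delta)e^{-x}-\gamma-\frac{\sigma_X^2}{2}\\
-\int_\R\bigl(e^yH_\delta(x+y)-1-y\ind{|y|<1}\bigr)\Pi(dy).
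\end{multline}
By Lemma \ref{shape}(ii) the right side is strictly increasing in $x$. Being non-negative on an open interval, it is strictly positive there.

On $(k,y_+(\delta))$ we have $(L-q)V_\delta(x)=\int(V_\delta(x+y)-\delta)\Pi(dy)-q\delta$. Let $k<x<x'<y_+(\delta)$. As $(L-q)V_\delta(x')\ge0$, the set $\{y:V_\delta(x'+y)>\delta\}$ has positive $\Pi$-measure. On this set $V_\delta(x+y)>V_\delta(x'+y)$ by Lemma \ref{shape}(i), and elsewhere the weak inequality holds. Therefore $(L-q)V_\delta(x)>(L-q)V_\delta(x')\ge0$.

Ad (ii). After shrinking $J$, its exit time $\rho$ satisfies $\E_x[e^{-q\rho}V_\delta(X_\rho)]>V_\delta(x)$ by (\ref{dynkin}). By (\ref{mono}) the same strict inequality holds for $V_{\delta'}$ when $\delta'$ is close to $\delta$. If $J\cap C_{\delta'}$ were empty, this would contradict (\ref{super}).
\end{proof}

The third lemma is the main step. The idea of comparing two penalties by means of a first passage time is taken from \cite[Lemma 5]{BvS}, where it is carried out with scale functions for an auxiliary stopping problem.

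\begin{lemma}\label{compare}
Let $0<\delta<\delta'\le\bd$ and $\eps=\delta'-\delta$.
\begin{itemize}
\item[(i)] If $y_-(\delta)=k$, then for all $\eta>0$
\[
\eps\,\PP(\oX<\eta)\le\Gamma_{\delta'}(k-\eta)-\Gamma_\delta(k-\eta)\le K\eta .
\]
\item[(ii)] If $y_-(\delta')=k$ and $d_\up>0$, then with $\theta=K/\eps$ and $r=k-\log(K-\delta)$,
\begin{equation}\label{upper}
\limsup_{\eta\dn0}\frac{\Gamma_{\delta'}(k-\eta)-\Gamma_\delta(k-\eta)}{\eta}\le 2K\left(\frac{\phi_\up(\theta)}{d_\up\theta}-1\right)+\frac{\eps}{d_\up\,\PP(\oX\le r)} .
\end{equation}
\item[(iii)] Both statements remain true when $y_-$, $k-\eta$, $\oX$, $d_\up$, $\phi_\up$ are replaced by $y_+$, $k+\eta$, $-\uX$, $d_\dn$, $\phi_\dn$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $D=V_{\delta'}-V_\delta$, so that $\Gamma_{\delta'}-\Gamma_\delta=\eps-D$. We have $0\le D\le\eps$, $D(k)=\eps$, and $D=0$ on $S_{\delta'}$. As a difference of two non-increasing $K$-Lipschitz functions, $D$ is $K$-Lipschitz. This gives the upper bound in (i). Let $x=k-\eta$.

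Ad (i). Let $T$ be the entry time of $[k,\infty)$ and $\rho=T\wedge\tau^*_{\delta'}$. Then $\rho\le\sigma^*_\delta$, so (\ref{sub}) applies to $V_{\delta'}$ and (\ref{super}) applies to $V_\delta$. Since $D$ vanishes on $S_{\delta'}$,
\[
D(x)\le\E_x[e^{-q\rho}D(X_\rho)]\le\eps\,\E_x[e^{-qT}]\le\eps\,\PP(\oX\ge\eta).
\]

Ad (ii). Let $T=\tau_k^+$. As $d_\up>0$, this is a.s.\ the entry time of $[k,\infty)$, so $T\le\sigma^*_{\delta'}$. With $\rho=T\wedge\tau^*_\delta$, apply (\ref{super}) to $V_{\delta'}$ and (\ref{sub}) to $V_\delta$:
\begin{equation}\label{step1}
D(x)\ge\E_x[e^{-q\rho}D(X_\rho)]\ge\E_x[e^{-qT}D(X_T)]-\eps\,\PP_x(\tau^*_\delta<T\wedge\eq).
\end{equation}

We first bound the last probability. At time $\tau^*_\delta$ the process is at or below $k-r$ by Lemma \ref{shape}(iv). From there it stays at or below $k$ for an exponential time with probability at least $\PP(\oX\le r)$. The strong Markov property and the lack of memory of $\eq$ give
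\begin{equation}\label{step2}
\PP_x(\tau^*_\delta<T\wedge\eq)\;\PP(\oX\le r)\le\PP(\oX\le\eta).
\end{equation}

Next we bound the cost of the overshoot. For $y\ge0$ we have
\[
\eps-D(k+y)\le\eps\min(1,\theta y)\le2\eps(1-e^{-\theta y}),
\]
and therefore
\begin{equation}\label{step3}
\eps-\E_x[e^{-qT}D(X_T)]\le2\eps\bigl(1-\E_x[e^{-qT-\theta(X_T-k)}]\bigr).
\end{equation}
The mirror image of (\ref{passage}) with $Q(y)=e^{-\theta(y-k)}$, followed by (\ref{small}), yields
\begin{align*}
\E_x[e^{-qT-\theta(X_T-k)}]&=e^{\theta\eta}\bigl(1-\phi_\up(\theta)\,\E[e^{-\theta\oX};\oX\le\eta]\bigr)\\
&=1-\bigl(\phi_\up(\theta)/d_\up-\theta\bigr)\eta+o(\eta).
\end{align*}
Combining this with (\ref{step1})--(\ref{step3}) and (\ref{small}), and using $\eps\theta=K$, we obtain (\ref{upper}).

Ad (iii). Repeat the two arguments from $x=k+\eta$, with $T$ the entry time of $(-\infty,k]$ in the first and $T=\tau_k^-$ in the second. Now $\tau_k^-\le\tau^*_\delta$ by Lemma \ref{shape}(iv). So the last term in (\ref{step1}) vanishes and (\ref{step2}) is not needed.
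\end{proof}

To state the main result we need the sign of $g=(L-q)G$ on $\R\setminus\{k\}$. Define
\begin{align*}
\kappa&=\gamma+\frac{\sigma_X^2}{2}+\int_\R\bigl(\min(e^y,1)-1-y\ind{|y|<1}\bigr)\Pi(dy)\in[-\infty,\infty),\\
\ell&=\sup\{u>0:\Pi(-\infty,-u)>0\}\in[0,\infty],
\end{align*}
where $\sup\emptyset=0$. For $x>k$, the quantity $g(x)=\int G(x+y)\Pi(dy)$ is positive if and only if $x<k+\ell$. For $x<k$, formula (\ref{genleft}) holds with $\delta=0$ and $e^yH_0(x+y)=\min(e^y,Ke^{-x})$. So $e^{-x}g(x)$ is continuous and strictly increasing on $(-\infty,k)$. It tends to $-\infty$ as $x\to-\infty$ and, by monotone convergence, to $-\kappa$ as $x\up k$. Let $\xi$ be its unique zero if $\kappa<0$, and put $\xi=k$ otherwise. Then
\begin{equation}\label{gpos}
\{x\ne k:g(x)>0\}=(\xi,k)\cup(k,k+\ell).
\end{equation}
Below, $f'(k\pm)$ denote one-sided derivatives, and an equation for one of them includes the assertion that it exists.

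\begin{theorem}\label{main}
Let $X$ be any L\'evy process which is not a subordinator, and let $q>0$. Then $C_\delta$ is empty for $\delta>\bd$, and $C_\delta=[y_-(\delta),y_+(\delta)]\ni k$ for $\delta\in(0,\bd]$. The endpoints are continuous and monotone in $\delta$, with
\[
y_\pm(\bd)=k,\qquad y_-(0+)=\xi,\qquad y_+(0+)=k+\ell .
\]
There are $\delta_-,\delta_+\in[0,\bd]$ with the following properties, where $\delta$ ranges over $(0,\bd]$.
\begin{itemize}
\item[(i)] $y_-(\delta)<k$ if and only if $\delta<\delta_-$, and $y_+(\delta)>k$ if and only if $\delta<\delta_+$.
\item[(ii)] $\delta_->0$ if and only if $\kappa<0$, and $\delta_+>0$ if and only if $\Pi(-\infty,0)>0$.
\item[(iii)] $\delta_-<\bd$ if and only if $X$ creeps upwards, and $\delta_+<\bd$ if and only if $X$ creeps downwards. Moreover $\bd-\delta_-\le Kd_\up$ and $\bd-\delta_+\le Kd_\dn$.
\item[(iv)] If $X$ creeps upwards, then $V_\delta'(k-)=-K$ if and only if $\delta\le\delta_-$. If $X$ creeps downwards, then $V_\delta'(k+)=0$ if and only if $\delta\le\delta_+$.
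\end{itemize}
\end{theorem}

\begin{proof}
The shape of $C_\delta$ and the equalities $y_\pm(\bd)=k$ are in Lemma \ref{shape}. The endpoints are monotone since $C_\delta$ shrinks as $\delta$ increases, and they are left continuous by (\ref{leftcont}). By Lemma \ref{gen}, each neighbourhood of a point of $(y_-(\delta),k)\cup(k,y_+(\delta))$ meets $C_{\delta'}$ for all $\delta'$ slightly larger than $\delta$. This gives right continuity.

On $(y_-(\delta),k)\cup(k,y_+(\delta))$ we have $V_\delta=G+\delta$, while $V_\delta\le G+\delta$ everywhere. Hence $0<(L-q)V_\delta\le g-q\delta$ on this set, and (\ref{gpos}) shows that $\xi\le y_-(\delta)$ and $y_+(\delta)\le k+\ell$. Conversely, by Lemma \ref{gen}(ii) with $\delta=0$, each neighbourhood of a point of the set (\ref{gpos}) meets $C_{\delta'}$ for small $\delta'$. This identifies $y_\pm(0+)$.

Ad (i) and (ii). Put $\delta_\pm=\sup\{\delta\in(0,\bd]:y_\pm(\delta)\ne k\}$. Then (i) follows from monotonicity, continuity and $y_\pm(\bd)=k$. Part (ii) follows from the values of $y_\pm(0+)$.

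Ad (iii) and (iv). We treat the left side. The right side is identical in view of Lemma \ref{compare}(iii).

Suppose $\delta_-<\bd$, take $\delta\in(\delta_-,\bd)$, and apply Lemma \ref{compare}(i) with $\delta'=\bd$. It gives $\PP(\oX<\eta)\le K\eta/(\bd-\delta)$ for all $\eta>0$. Hence for $\theta>0$,
\[
\frac1{\phi_\up(\theta)}=\int_0^\infty\theta e^{-\theta\eta}\,\PP(\oX<\eta)\,d\eta\le\frac{K}{(\bd-\delta)\theta}.
\]
Letting $\theta\to\infty$ and then $\delta\dn\delta_-$ we find $Kd_\up\ge\bd-\delta_->0$. This proves the stated bound, and shows that $X$ creeps upwards.

Now suppose $d_\up>0$. We claim that for $\delta'\in(0,\bd]$,
\begin{equation}\label{angle}
\alpha_-(\delta')>0\iff\delta'>\delta_- .
\end{equation}
If $\delta'>\delta_-$, take $\delta\in(\delta_-,\delta')$. Lemma \ref{compare}(i) and (\ref{small}) give $\alpha_-(\delta')\ge(\delta'-\delta)/d_\up>0$.

Conversely let $\alpha_-(\delta')>0$. Then $y_-(\delta')=k$, so for $\delta<\delta'$ the difference $\alpha_-(\delta')-\alpha_-(\delta)$ is at most the right side of (\ref{upper}). As $\delta\up\delta'$ we have $\eps\to0$ and $\theta\to\infty$, while $r$ stays bounded away from $0$. So this bound tends to $0$. Hence $\alpha_-(\delta)>0$, and thus $y_-(\delta)=k$, for some $\delta<\delta'$. By (i), $\delta_-\le\delta<\delta'$. This proves (\ref{angle}).

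Since $\alpha_-(\bd)>0$ by Lemma \ref{shape}(iii), we conclude that $\delta_-<\bd$, which completes (iii). As $\Gamma_\delta\ge0=\Gamma_\delta(k)$, the equality $\alpha_-(\delta)=0$ is equivalent to $V_\delta'(k-)=G'(k-)=-K$. So (\ref{angle}) also gives (iv).
\end{proof}

\begin{corollary}\label{cor}
Let $\delta_0=\max(\delta_-,\delta_+)$. Then $C_\delta=\{k\}$ if and only if $\delta_0\le\delta\le\bd$. We have $\delta_0<\bd$ if and only if $\sigma_X>0$. We have $\delta_0>0$ if and only if $X$ has negative jumps or $\kappa<0$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{main}(i)--(iii) with (\ref{dd}).
\end{proof}

The criteria for creeping in Subsection \ref{sub_WH} turn Theorem \ref{main}(iii) into the table below. In the right half of the first column, $\sigma_X=0$ and the tails satisfy $\Pi(u,\infty)\asymp u^{-b_+}$ and $\Pi(-\infty,-u)\asymp u^{-b_-}$ as $u\dn0$, with $b_\pm\in[0,2)$ and $\max(b_+,b_-)\ge1$. For such tails (\ref{vigon}) holds exactly when $b_+<b_-$.
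\begin{center}
\begin{tabular}{l|l}
process & thresholds\\ \hline
$\sigma_X>0$ & $\delta_-<\bd$ and $\delta_+<\bd$\\
bounded variation with positive drift, or $b_+<b_-$ & $\delta_-<\delta_+=\bd$\\
bounded variation with negative drift, or $b_+>b_-$ & $\delta_+<\delta_-=\bd$\\
bounded variation with zero drift, or $b_+=b_-$ & $\delta_-=\delta_+=\bd$
\end{tabular}
\end{center}
For instance, a symmetric stable process of index in $(1,2)$ hits points, and yet $k$ is interior to $C_\delta$ for every $\delta<\bd$.

\begin{remark}
If $\psi(1)<\infty$, then $\kappa=\psi(1)-\int_{(0,\infty)}(e^y-1)\Pi(dy)$. Without positive jumps $\kappa=\psi(1)$, so the assumption $\psi(1)\ge0$ of BK and BvS is exactly what keeps the left endpoint at $k$. The processes in Theorem \ref{old} creep downwards if and only if $\sigma_X>0$, so that theorem is a special case of Theorem \ref{main}. So is the limit of $y^*$ as $\delta\dn0$ found in BvS. The constants $\kappa$ and $\xi$ appear in Lamberton and Mikou \cite{LM}, where $e^\xi$ is the limit at maturity of the critical price of the American put.
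\end{remark}

\begin{remark}
The minimiser cannot make do with a shorter interval. Let $x\in(y_-(\delta),k)\cup(k,y_+(\delta))$ and let $\rho$ be the exit time from a small interval around $x$. By the submartingale property, $M_x(\tau^*_\delta,\sigma)\ge\E_x[e^{-q(\rho\wedge\sigma)}V_\delta(X_{\rho\wedge\sigma})]$ for every $\sigma$. By (\ref{dynkin}) and Lemma \ref{gen}(i), this exceeds $V_\delta(x)$ unless $\sigma=0$ a.s.
\end{remark}

We turn to equations for the thresholds. Representing a value function as an average over $\uX$ is a familiar device in optimal stopping, see \cite{BL,Mordecki,Surya}, and \cite{AMS} for games. For $\delta\in(0,\bd]$ and $y\ge k$ put
\[
F_\delta(y)=\int_{(0,\infty)}(V_\delta(y-z)-\delta)^+\,\Lambda_\dn(dz).
\]
This involves $V_\delta$ only on $(-\infty,k)$.

\begin{theorem}\label{right}
Let $\delta\in(0,\bd]$. Then $y_+(\delta)>k$ if and only if $F_\delta(k)>\delta$, and in that case $y_+(\delta)$ is the unique solution in $(k,\infty)$ of $F_\delta(y)=\delta$. If $X$ has negative jumps, $\delta_+$ is the unique solution in $(0,\bd]$ of $F_\delta(k)=\delta$.
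\end{theorem}

\begin{proof}
Write $V=V_\delta$ and $y_+=y_+(\delta)$. Let $V'$ be a Borel version of the a.e.\ derivative, with values in $[-K,0]$ and equal to $0$ on $[k,y_+]$. Put
\[
R(y)=V(y)+\int_{(0,\infty)}(V(y)-V(y-z))\Lambda_\dn(dz),\qquad Q=R+d_\dn V'.
\]
The integrand is bounded in modulus by $K(1\wedge z)$, so $R$ is bounded and continuous. We have $Q\le R$ everywhere, and $Q=R=\delta-F_\delta$ on $[k,y_+]$.

We claim that $V(x)=\E[Q(x+\uX)]$. The variable $-\uX$ is distributed as a subordinator with drift $d_\dn$ and L\'evy measure $\Lambda_\dn$, evaluated at an independent exponential time of rate $1$. For mollifications of $V$ the claim is thus Dynkin's formula for this subordinator. It passes to the limit by dominated convergence. Almost everywhere convergence of the derivatives suffices here, because $\uX$ has a density when $d_\dn>0$. Now (\ref{passage}) gives
\begin{equation}\label{diff}
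V(x)-\E_x\bigl[e^{-q\tau_y^-}V(X_{\tau_y^-})\bigr]=\E\bigl[Q(x+\uX);\,x+\uX\ge y\bigr].
\end{equation}

If $k\le y<x<y_+$, the left side is at most $0$ by (\ref{sub}). Dividing by $\PP(x+\uX\ge y)>0$ and letting $x\dn y$ gives $R(y)\le0$. If $y_+<y<x$, the left side is at least $0$ by (\ref{super}). Since $Q\le R$, the same limit gives $R(y)\ge0$, and so $R(y_+)\ge0$ by continuity. We have shown that
\[
F_\delta\ge\delta\ \text{ on }[k,y_+),\qquad F_\delta(y_+)\le\delta .
\]
The function $F_\delta$ is continuous and non-increasing, and by Lemma \ref{shape}(i) it is strictly decreasing as long as it is positive. The assertions on $y_+$ follow.

By (\ref{mono}) and dominated convergence, $F_\delta(k)-\delta$ is continuous and strictly decreasing in $\delta$. It is positive exactly when $\delta<\delta_+$. If $X$ has negative jumps then $\delta_+>0$, so $\delta_+$ is its unique zero.
\end{proof}

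For the processes of Theorem \ref{old}, $\Lambda_\dn$ has density $\frac{\Phi(q)}{q}\int_{u<-z}e^{\Phi(q)(z+u)}\Pi(du)$, where $\Phi(q)$ is the positive root of $\psi=q$. Theorem \ref{right} then reduces to the two equations in \cite[Theorem 8]{BvS}.

With positive jumps, $V_\delta$ is not known in advance on $(-\infty,k)$. We now compute it in the single-point phase, assuming $\psi(1)\le q$. Under this assumption $e^{X_t-qt}$ is a supermartingale. Since $G(x+y)-G(x'+y)\le(e^{x'}-e^x)e^y$ for $x<x'$, formula (\ref{payoff}) shows that $V_\delta(x)+e^x$ is non-decreasing (cf.\ \cite[Proposition 2.1]{Emm}). Together with Theorem \ref{put} and Lemma \ref{shape}, this gives
\[
S_\delta=(-\infty,x^*(\delta)],\qquad k^*\le x^*(\delta)<k .
\]
The level $x^*(\delta)$ is non-increasing in $\delta$, left continuous by (\ref{leftcont}), and equal to $k^*$ for $\delta\ge\bd$.

When $\sigma_X>0$, define for $z\in[k^*,k)$
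\[
c_z=\frac{K-e^z/\beta}{m(k-z)},\qquad
Q_z(y)=\begin{cases}K-e^y/\beta,&y\le z,\\ c_z\,m(k-y),&y>z,\end{cases}\qquad v_z(x)=\E[Q_z(x+\uX)].
\]
Apart from $K$ and $z$, the function $v_z$ depends only on the laws of $\oX$ and $\uX$.

\begin{theorem}\label{explicit}
Suppose $\sigma_X>0$ and $\psi(1)\le q$.
\begin{itemize}
\item[(i)] If $\delta>0$ and $\delta_0\le\delta\le\bd$, then $V_\delta=v_z$ for every $z\in[x^*(\delta+),x^*(\delta)]$.
\item[(ii)] Suppose $\delta_0>0$. Then there is a smallest $z_0\in[k^*,k)$ such that
\begin{equation}\label{tangent}
v_{z_0}'(k-)=-K\quad\text{or}\quad v_{z_0}'(k+)=0,
\end{equation}
and $\delta_0=v_{z_0}(k)$. For each $\delta\in[\delta_0,\bd]$ the equation $v_z(k)=\delta$ has a solution $z\in[k^*,z_0]$, and $V_\delta=v_z$ for every such solution.
\end{itemize}
\end{theorem}

\begin{proof}
Ad (i). Write $V=V_\delta$, $\tau=\tau_z^-$ and $\rho=\tau\wedge T_k$. Note that $\tau$ is a.s.\ the entry time of $(-\infty,z]$. Consider the property
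\begin{equation}\label{harm}
f(x)=\E_x[e^{-q\rho}f(X_\rho)]\quad\text{for all }x\in\R .
\end{equation}
If $z=x^*(\delta)$, then $V$ satisfies (\ref{harm}) by (\ref{super}) and (\ref{sub}). Otherwise $\delta<\bd$, and $V_{\delta'}$ satisfies (\ref{harm}) for all $\delta'\in(\delta,\bd]$, because $x^*(\delta')\le z$ and $\sigma^*_{\delta'}=T_k$. Letting $\delta'\dn\delta$, we again get (\ref{harm}) for $V$.

Let $h(x)=\E[m(k-x-\uX)]$. By the Wiener--Hopf factorisation, $h(x)/q$ is the $q$-resolvent density of $X$ at $k-x$, and it is bounded and continuous. Hence $h(x)=h(k)\,\E_x[e^{-qT_k}]$, see \cite[Corollary II.18 and Theorem II.19]{Bertoin}. So $h$ satisfies (\ref{harm}) as well.

Put $\Delta f(x)=f(x)-\E_x[e^{-q\tau}f(X_\tau)]$. For bounded $f$ satisfying (\ref{harm}), the strong Markov property at $T_k$ gives
\[
\Delta f(x)=\E_x[e^{-qT_k};T_k<\tau]\;\Delta f(k).
\]
By (\ref{passage}), $\Delta h(x)=\E[m(k-x-\uX);x+\uX\ge z]$, which is positive at $x=k$. Therefore $\Delta V=c\,\Delta h$ for some constant $c$. For $y\le z$ we have $V(y)=K-e^y=\E[K-e^{y+\uX}/\beta]$. Applying (\ref{passage}) once more,
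\[
V(x)=\E[K-e^{x+\uX}/\beta;\,x+\uX<z]+c\,\E[m(k-x-\uX);\,x+\uX\ge z].
\]

It remains to show that $c=c_z$. Put $j=(c-c_z)m(k-z)/d_\dn$. Subtracting $K-e^x$ from the last display and using the analogue of (\ref{small}) for $-\uX$, we find
\[
V(z+y)-V(z)=-e^zy+jy^++o(y)\qquad(y\to0).
\]
Since $V\ge G$, we have $j\ge0$. As $t\dn0$, $X_t/\sqrt t$ converges in law to $\sigma_XN$ with $N$ standard normal. Moreover $|V(z+y)-V(z)|\le K(1\wedge|y|)$ and $\E[1\wedge X_t^2]=O(t)$. By uniform integrability,
\[
t^{-1/2}\,\E[V(z+X_t)-V(z)]\to j\sigma_X\E[N^+].
\]
On the other hand $\PP_z(T_k\le t)=O(t)$, so (\ref{super}) at time $t\wedge T_k$ gives $\E[V(z+X_t)]-V(z)\le O(t)$. Hence $j=0$ and $V=v_z$.

Ad (ii). We show that $z_0=x^*(\delta_0+)$ has the stated properties. By (i), $v_{z_0}=V_{\delta_0}$, so $v_{z_0}(k)=\delta_0$. As $\delta_0$ is one of $\delta_\pm$, Theorem \ref{main}(iv) gives (\ref{tangent}).

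Let $z\in[k^*,z_0)$ and put $\delta=\sup\{\delta'\le\bd:x^*(\delta')\ge z\}$. Then $\delta>\delta_0$, and $x^*(\delta+)\le z\le x^*(\delta)$ by left continuity. So $v_z=V_\delta$, and by Theorem \ref{main}(iv) neither equation in (\ref{tangent}) holds for $v_z$. Thus $z_0$ is the smallest solution.

We have also seen that each $v_z$ with $z\in[k^*,z_0]$ is the value function for some penalty in $[\delta_0,\bd]$, and this penalty must be $v_z(k)$. Finally, the penalty $\delta_0$ arises from $z_0$, and $\delta\in(\delta_0,\bd]$ arises from $z=x^*(\delta)\le z_0$.
\end{proof}

\begin{remark}
The minimiser's region is always connected, but the maximiser's region need not be when $\psi(1)>q$. Take $K=1$, $q=2$, $\delta=0.3$, and let $X$ be compound Poisson with jumps $\log3$ and $-\log200$, each at rate $49$. Put $w(s)=V_\delta(\log s)$ and $c(s)=0.49\,(w(3s)+w(s/200))$. Using (\ref{super}) and (\ref{sub}) at the first jump time,
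\[
\min\{c(s),(1-s)^++\delta\}\le w(s)\le\max\{c(s),(1-s)^+\}.
\]
Since $w(s/200)\ge0.99$ for $s\le2$, we get in turn $w(2)=0.3$, $w(2/3)\ge0.63$ and $w(2/9)\ge0.79>7/9$. But $c(1/3)\le0.49\cdot1.3<2/3$, so $w(1/3)=2/3$. Thus $S_\delta$ contains $(-\infty,k^*]$ and $\log(1/3)$, but not $\log(2/9)$.
\end{remark}

\section{Two-sided jump-diffusion case}\label{sec_jd}

Let $X$ be a Brownian motion with drift and coefficient $\sigma_X>0$, plus an independent compound Poisson process with
\[
\Pi(dy)=\bigl(\lambda_+a_+e^{-a_+y}\ind{y>0}+\lambda_-a_-e^{a_-y}\ind{y<0}\bigr)dy,
\]
where $\lambda_\pm>0$, $a_+>1$ and $a_->0$. The drift is chosen so that $\psi(1)=q$. The model treated in BvS corresponds to $\lambda_+=0$.

Continued as a rational function, $\psi-q$ has four real zeros $-r_2,-r_1,p_1,p_2$, with $0<r_1<a_-<r_2$ and $1=p_1<a_+<p_2$. By Kou and Wang \cite{KW}, the densities of $\oX$ and $-\uX$ are $m(y)=\sum_{i=1}^2A_ie^{-p_iy}$ and $n(y)=\sum_{j=1}^2B_je^{-r_jy}$, where
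\[
A_i=\frac{p_1p_2\,|a_+-p_i|}{a_+(p_2-p_1)},\qquad B_j=\frac{r_1r_2\,|a_--r_j|}{a_-(r_2-r_1)}.
\]
In particular $\beta=\sum_jB_j/(1+r_j)$. For $z\in[k^*,k)$ and $j=1,2$ set
\[
J_j(z)=e^{-r_j(k-z)}\left(\frac K{r_j}-\frac{e^z}{\beta(1+r_j)}\right)+c_z\sum_{i=1}^2A_i\,\frac{1-e^{-(p_i+r_j)(k-z)}}{p_i+r_j}.
\]

\begin{proposition}
In this model the following hold.
\begin{itemize}
\item[(i)] We have $0<\delta_+<\bd$ and $y_+(0+)=\infty$. Further $\delta_-<\bd$, and $\delta_->0$ if and only if $\lambda_+>q(a_+-1)$. In that case
\[
y_-(0+)=k-\frac1{a_+}\log\frac{\lambda_+}{q(a_+-1)} .
\]
\item[(ii)] We have $\delta_0=\sum_jB_jJ_j(z_0)$, where $z_0$ is the smallest $z\in[k^*,k)$ solving one of the equations
\[
\sum_{j=1}^2r_jB_jJ_j(z)=0,\qquad \sum_{j=1}^2r_jB_jJ_j(z)=K+\frac{2q}{\sigma_X^2}\,c_z .
\]
\item[(iii)] For $\delta\in[\delta_0,\bd]$, let $z\in[k^*,z_0]$ solve $\sum_jB_jJ_j(z)=\delta$. Then
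\[
V_\delta(x)=\sum_{j=1}^2B_jJ_j(z)\,e^{-r_j(x-k)}\qquad\text{for }x\ge k .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Ad (i). Here $\ell=\infty$ and $\kappa=q-\lambda_+/(a_+-1)$. For $x<k$,
\[
g(x)=-qK+\int_\R(e^{x+y}-K)^+\Pi(dy)=-qK+\frac{\lambda_+K}{a_+-1}\,e^{-a_+(k-x)}.
\]
Now use Theorem \ref{main}.

Ad (ii) and (iii). We have $v_z(x)=\int_{-\infty}^xQ_z(y)n(x-y)\,dy$, and $Q_z$ vanishes on $(k,\infty)$. Direct integration shows that $J_j(z)=\int_{-\infty}^kQ_z(y)e^{-r_j(k-y)}dy$. Hence $v_z(x)=\sum_jB_jJ_j(z)e^{-r_j(x-k)}$ for $x\ge k$, and $v_z'(k+)=-\sum_jr_jB_jJ_j(z)$. Differentiating the convolution and using (\ref{dd}),
\[
v_z'(k-)-v_z'(k+)=c_z\,m(0)n(0)=\frac{c_z}{d_\up d_\dn}=\frac{2q}{\sigma_X^2}\,c_z .
\]
Both claims now follow from Theorem \ref{explicit}(ii).
\end{proof}

\end{document}
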